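# Linear Convergence with a Constant Number of Stored Vectors: Distributed Constrained Optimization with Proximal Oracles over Time-varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration and cutting-plane methods gain speed by storing past iterates. This paper shows that no such history is needed for a linear rate, provided that each node can evaluate its own proximal problem for any proximal parameter. We consider $n$ closed convex functions on $\mathbb R^d$, possibly with distinct local constraints, held by labeled nodes of a $B$-connected network. A primal-dual solution is assumed to exist within a known bound $R$. Neither smoothness nor strong convexity is assumed. We give a randomized, leader-coordinated algorithm that reaches accuracy $\varepsilon$ in $\mathrm{poly}(n,d)\,B\log(2R/\varepsilon)$ communication rounds, with local work polynomial in $n$, $d$ and $\log(R/\varepsilon)$. Each node holds a round counter and a constant number of vectors with $O(\log(2ndR/\varepsilon))$ bits per entry, scratch space and random seeds included. The main tool is a dithered proximal iteration that regenerates a curvature model of a convex function from a short seed. As a corollary, a point near two intersecting convex sets can be found from distance queries in randomized polynomial time with a constant number of vectors.

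## 1 Introduction

In many networked systems the nodes must agree on a decision while each keeps its own cost and constraints. When the links change over time, the standard methods for this task converge sublinearly. Examples are the projected subgradient method [18], proximal minimization [15], and the Fenchel dual gradient method (FDGM) [21]. The optimal dimension-free rates for Lipschitz objectives are also sublinear [11]. Distinct nonsmooth terms rule out a dimension-free linear rate even for proximal gradient methods [2].

Liu and Wu [12] proposed to improve FDGM by spending memory. They apply Anderson acceleration on each edge and observe a clear speed-up, while their guarantee for the primal error remains $O(1/\sqrt k)$. Their scheme needs a long history. With window length $m$, its coefficients have $2(m-1)$ degrees of freedom and must satisfy $d$ linear equations. For histories in general position it therefore reduces to FDGM unless $m>d/2+1$, and the experiments in [12] use $m=2d$. Cutting-plane methods, including distributed ones [7], likewise keep on the order of $d$ vectors. This raises the question of whether fast convergence requires that much storage.

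The centralized version of the question was posed for first-order oracles by Woodworth and Srebro [20]. Near-optimal query complexity is known to require nearly quadratic memory [5, 8, 16, 17]. For feasibility problems with a separation oracle, near-linear memory forces polynomially many queries in $1/\varepsilon$ over a wide range of accuracies [4]; see also [22]. With a constant number of vectors, recursive cutting planes use $(O(\log(1/\varepsilon)))^d$ queries [6]. Polynomial time and near-linear space have been attained together for explicitly given linear systems and suitably conditioned linear programs [13].

We study the question for the local operation used by proximal methods such as [15]: minimizing the local function plus a quadratic of adjustable weight. There are two obstacles. First, the sublevel sets may be extremely ill-conditioned, and a preconditioner has $d^2$ entries. Second, a general convex function has no informative Hessian from which those entries could be recomputed. We overcome both by running a proximal iteration on randomly rounded function values. The output of this iteration stays in a moderate multiple of the region where the function is nearly affine, and it spreads over every direction of that region. A preconditioner can thus be regenerated from a seed whenever it is needed.

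The paper makes two contributions.

1. For closed convex local functions with a proximal oracle and a bounded primal-dual solution, we give a randomized algorithm whose round count is linear in $\log(1/\varepsilon)$ and polynomial in $n$ and $d$. It uses polynomial local work and a constant number of vectors per node. To our knowledge, earlier polynomial-time methods for this class all store on the order of $d$ vectors. The strong convexity required in [12, 21] is not needed.
2. On a single machine, the result gives a randomized polynomial-time method with a constant number of vectors for the two-set feasibility problem with distance oracles. So the memory barrier for separation oracles in [4] does not extend to projections.

Our oracle is in general stronger than that of FDGM, and the first-order question of [20] is not settled here. The algorithm uses node labels and a leader, and its polynomial factors are large.

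Section 2 states the problem and two auxiliary lemmas. Section 3 constructs the algorithm, and Section 4 gives its guarantee. Section 5 discusses examples, and Section 6 concludes. The proofs are in the appendices.

**Notations and definitions:** The Euclidean norm is $\|\cdot\|$, the ball of radius $r$ about the origin is $\mathbb B(r)$, and $e_1,\dots,e_d$ are the coordinate vectors. For a symmetric convex body $M$, $\|\cdot\|_M$ is the norm with unit ball $M$. For a positive definite matrix $Q$, $\|v\|_Q=(v^TQv)^{1/2}$. For a closed proper convex function $g$, we write $g^*$ for its conjugate and
$$g^{[\lambda]}(x)=\min_z\ g(z)+\frac{\|z-x\|^2}{2\lambda}$$
for its Moreau envelope. The minimizer is $\mathrm{prox}_{\lambda g}(x)$. The envelope is convex and $1/\lambda$-smooth, its gradient is $(x-\mathrm{prox}_{\lambda g}(x))/\lambda$, and $(g^{[\lambda]})^{[\lambda']}=g^{[\lambda+\lambda']}$. All constants hidden in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

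## 2 Consensus Optimization and Preliminaries

### 2.1 Consensus optimization on time-varying networks

Each node $i\in\mathcal V=\{1,\dots,n\}$ holds a function $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. The problem is
$$\text{minimize } F(\mathbf x)=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{subject to } x_1=\dots=x_n. \tag{1}$$
In round $k$, messages travel along the edges of an undirected graph $(\mathcal V,\mathcal E^k)$.

**Assumption 1.** Each $f_i$ is closed, proper and convex. There exist $x^\star$ and $w_i^\star\in\partial f_i(x^\star)$ with $\sum_iw_i^\star=0$. The nodes know a number $R\ge1$ that bounds $\|x^\star\|$, all $\|w_i^\star\|$, and all $|f_i(x^\star)|$.

The point $\mathbf x^\star=(x^\star,\dots,x^\star)$ solves (1), and we write $F^\star=F(\mathbf x^\star)$. Such $x^\star$ and $w_i^\star$ exist under the assumptions of [12]. Each $f_i$ may contain the indicator function of a closed convex set.

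**Assumption 2.** Given $x$, $\lambda>0$ and a tolerance in binary, node $i$ can obtain $f_i^{[\lambda]}(x)$ to within that tolerance. A repeated query receives the same answer.

Only the optimal value of the proximal problem is used. As usual, the internal workspace of the oracle is not counted.

### 2.2 Preliminaries

#### 2.2.1 Finite precision and smoothing

Fix $\varepsilon\in(0,1]$ and let $b=\lceil\log_2(2ndR/\varepsilon)\rceil$. A *word* is a fixed-point number with $O(b)$ bits, and a stored vector consists of $d$ words. *Word accuracy* means an error of at most $2^{-Cb}$, where the constant $C$ is as large as the argument requires.

At the point $x^\star+\lambda w_i^\star$, the function $f_i^{[\lambda]}$ has value $f_i(x^\star)+\lambda\|w_i^\star\|^2/2$ and gradient $w_i^\star$. Its derivative in $\lambda$ is $-\|\nabla f_i^{[\lambda]}\|^2/2$ everywhere. Hence $f_i^{[\lambda]}(x)$ and its first derivatives are bounded by $2^{O(b)}$ whenever $\|x\|,\lambda,1/\lambda\le2^{O(b)}$. In this range, values can be computed to word accuracy from rounded arguments. So can gradients, by finite differences.

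Let $\gamma$ be the largest power of two not exceeding $\varepsilon/(4nR^4)$. The algorithm minimizes $\Phi=\sum_{i=0}^n\varphi_i$, where
$$\varphi_0(x)=\gamma\|x\|^4,\qquad \varphi_i(x)=f_i^{[\gamma]}(x)+\frac\gamma2\|x\|^2\quad(i\in\mathcal V). \tag{2}$$
Write $\Phi^\star=\min\Phi$. The quartic term makes the first sublevel set nearly round. The smoothing only serves to keep all numbers within word range, since the condition number of $\varphi_i$ can still be of order $\gamma^{-2}$.

#### 2.2.2 Linear systems in linear space

We will solve linear systems whose matrices are never stored. Faster randomized methods for this are given in [13]. We need a deterministic version.

**Lemma 1.** *Let $A$ be a square matrix of order at most $d$ whose entries are words available on request. Then $\det A$ can be computed exactly and deterministically with $O(db)$ bits of memory, $\mathrm{poly}(d)$ requests, and $\mathrm{poly}(d,b)$ bit operations. If $A$ is nonsingular, $u$ is a stored vector and $\|A^{-1}u\|\le2^{O(b)}$, the same bounds hold for computing $A^{-1}u$ to word accuracy.*

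**Proof:** See Appendix A. $\square$

#### 2.2.3 Macbeath regions

For a convex body $K$ and an interior point $c$, the Macbeath region [14] is
$$\mathcal M(K,c)=(K-c)\cap(c-K).$$
Its volume measures how central $c$ is. A small move toward a far point of $K$ increases this volume.

**Lemma 2.** *Let $Z\ge2d$. Suppose that $c+\mathbb B(r)\subseteq K$, $c+z\in K$ and $\|z\|_{\mathcal M(K,c)}\ge16Z$. If $c'=c+z/(4Z)+e$ with $\|e\|\le r/(2Z)$, then*
$$\operatorname{vol}\mathcal M(K,c')\ge2\operatorname{vol}\mathcal M(K,c).$$

**Proof:** See Appendix A. $\square$

## 3 Algorithm Development

Given a point $x$ and a scale $\Delta>0$, the region where $\varphi_i$ is nearly affine is
$$M_i=\{v:\ \varphi_i(x+v)+\varphi_i(x-v)-2\varphi_i(x)\le\Delta\}. \tag{3}$$
We call $q_{i1},\dots,q_{id}\in\mathbb R^d$ a *$\kappa_0$-model* of $M_i$ if
$$\kappa_0^{-1}\|v\|_{M_i}\le\Big(\sum_{a=1}^d\langle q_{ia},v\rangle^2\Big)^{1/2}\le\kappa_0\|v\|_{M_i}\quad\text{for all }v. \tag{4}$$
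A model takes the place of the stored history. We first show how a node regenerates one from a short record, and then use the models to minimize $\Phi$.

### 3.1 Regenerating a local model

Fix $i\in\mathcal V$ and a pair $(x,\Delta)$ with $\|x\|,\Delta,1/\Delta\le2^{O(b)}$. Put $M=M_i$ and
$$\psi(v)=\frac{\varphi_i(x+v)-\varphi_i(x)}{\Delta}.$$
Choose a power of two $\rho=2^{O(b)}$ such that $\psi$ is $\rho^{-2}$-strongly convex and $\rho^2$-smooth. Then $\mathbb B(1/\rho)\subseteq M\subseteq\mathbb B(\rho)$. The remaining parameters are as follows.

- $\Theta$ is the least power of two with $\Theta\ge2db$, and $s_j=\rho\Theta^{-j}$.
- $L$ is the least integer with $s_L\le1/(3\rho)$.
- $\delta$ is the largest power of two with $\delta\le1/(96dL)$.
- $\eta$ is the largest power of two with $\eta\le\min\{s_L,\delta/(\rho d)\}$.
- $P=6dL\Theta^2$, $Z_0=d\log_2(8\rho^2)$, and $\Lambda=64PZ_0$.

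The numbers $L$, $1/\delta$, $P$, $Z_0$ and $\Lambda$ are all $\mathrm{poly}(d,b)$. The construction has four steps.

**Step 1: a dual variable and a potential.** The node keeps a dual variable $w$ in $W=\{w:\psi^*(w)\le1\}$. Initially, $w$ is within $1/(4\rho)$ of $\nabla\psi(0)$. Let $h(v)=\psi(v)-\langle w,v\rangle$, so that $h(0)=0$ and $h\ge-1$. Define
$$U(y)=\min_{t\ge1}\ t\big(h(y/t)+2\big),\qquad U_j=U^{[s_j^2]}. \tag{5}$$
The function $h$ can be arbitrarily steep relative to $\|\cdot\|_M$, but $U$ and all $U_j$ are $4$-Lipschitz in that norm. Appendix B proves this. It also gives a deterministic routine that returns a value $\tilde U_j(y)$ within $\delta$ of $U_j(y)$ at every point used below.

**Step 2: dithered proximal steps.** Draw $y_0$ uniformly from $\eta\mathbb Z^d\cap[0,\rho)^d$. Draw $\xi_0,\dots,\xi_{L-1}$ uniformly from $\delta\mathbb Z\cap[0,1)$. All draws are independent. For $j=0,\dots,L-1$, set
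$$y_{j+1}=y_j-s_j\sum_{k=1}^d\Big(\big\lfloor\tilde U_j(y_j+s_je_k)+\xi_j\big\rfloor-\big\lfloor\tilde U_j(y_j)+\xi_j\big\rfloor\Big)e_k. \tag{6}$$
The output is $Y=y_L$.

Update (6) is a proximal step on $U$ computed from rounded values. Exact proximal steps can collapse many inputs to one point. With rounding, a small shift of $y_0$ in the norm $\|\cdot\|_M$ usually changes none of the integers in (6), so the output moves by exactly the same shift. Random shifting followed by rounding is a known device in space-bounded computation [19]. Here it forces the output to spread.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold and that $w\in W$. Step 2 uses $O(db)$ random bits, $O(db)$ bits of memory, and $\mathrm{poly}(d,b)$ oracle calls and bit operations. Its output always satisfies $U(Y)\le P$. For every $u$ with $\max_{v\in M}\langle u,v\rangle=1$,*
$$\Pr\big(|\langle u,Y\rangle|<\delta/4\big)\le5/8. \tag{7}$$

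**Proof:** See Appendix B. $\square$

**Step 3: a short seed and a safe-guard.** The node generates outputs $Y_1,\dots,Y_J$ of Step 2, with $J=O(db)$. Their random inputs are consecutive vertices of a random walk on a constant-degree expander [1]. The walk is described by a seed of $O(db)$ bits, and each $Y_a$ can be recomputed from it.

For each $a$, the node evaluates $h$ at $v=-Y_a/\Lambda$ to within $1/2$. If all computed values are at most $3/2$, it accepts the seed. Otherwise it takes the first $v$ that fails and updates
$$w\leftarrow w+\frac{\nabla h(v)}{16Z_0\langle\nabla h(v),v\rangle} \tag{8}$$
to word accuracy. It then repeats Step 3 with a fresh seed.

**Step 4: selecting a basis.** The node selects $d$ linearly independent outputs as the columns of a matrix $T$, and stores only their indices. While replacing one column by some $Y_a$ more than doubles $|\det T|$, it makes that replacement, as in [3].

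Let $C_0$ be a large constant. If $b<(2d)^{C_0}$, set $A=I_d$. Otherwise, run the shallow-cut ellipsoid method [9] on $T^{-1}M$ to find a matrix $A$ with
$$\|Av\|\le\|Tv\|_M\le(2d)^2\|Av\|\quad\text{for all }v. \tag{9}$$
In that case all of $A$ fits in $b$ bits. The model consists of the rows of $AT^{-1}$, computed on request to word accuracy by Lemma 1.

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold. There is $\kappa_0=(2d)^{O(1)}$ with the following property. For any constant $c$ and a suitable $J=O(db)$, Steps 1–4 produce a $\kappa_0$-model of $M_i$ with probability at least $1-2^{-cb}$. They leave a record of $O(db)$ bits from which each model vector can be recomputed deterministically. The construction and each recomputation use $O(db)$ bits of memory and $\mathrm{poly}(d,b)$ oracle calls and bit operations.*

**Proof:** See Appendix C. $\square$

The region $M_0$ has an explicit model. The second difference of $\varphi_0$ is $\gamma(4\|x\|^2\|v\|^2+8\langle x,v\rangle^2+2\|v\|^4)$. If $r_0>0$ solves $\gamma(4\|x\|^2r_0^2+2r_0^4)=\Delta$, then $\mathbb B(r_0/2)\subseteq M_0\subseteq\mathbb B(r_0)$. We take $q_{0a}=e_a/r_0$ to word accuracy, and assume $\kappa_0\ge4$.

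### 3.2 Main algorithm

Node 1 acts as the leader. For the current $(x,\Delta)$, let $\mathcal Q$ be the list of all model vectors $q_{ia}$, $0\le i\le n$, together with $\nabla\Phi(x)/\Delta$ computed to word accuracy. Set
$$Q=\sum_{q\in\mathcal Q}qq^T.$$
Neither $\mathcal Q$ nor $Q$ is stored. The leader requests each vector whenever it needs it. Define
$$N=(n+1)d+1,\quad\kappa=10(n+1)\kappa_0,\quad\Gamma=16Z\kappa,\quad D=4\Gamma N,\quad\beta=\frac1{32\kappa},$$
where $Z\ge2d$ is the least integer with $2^Z\ge(16\kappa D)^d$. The numbers $N,\kappa,Z,\Gamma,D$ and $1/\beta$ are $(2nd)^{O(1)}$ and do not depend on $\varepsilon$.

For a convex function $\chi$, the routine $\mathrm{Search}(\chi)$ starts at $z=x$ and takes $\lceil2D^2/\beta^2\rceil+1$ normalized subgradient steps
$$z\leftarrow z-\beta\,\frac{Q^{-1}g}{\|g\|_{Q^{-1}}}. \tag{10}$$
Here $g$ is a computed subgradient of $\chi$ at $z$, and the routine stops early if $g=0$. It returns the iterate with the smallest computed value. The linear systems are solved by Lemma 1. We apply the routine to $\Phi$, and also to
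$$\chi_q(z)=\max\big\{\Phi(z)-\ell,\ \Delta(\Gamma-\langle q,z-x\rangle)\big\},\qquad q\in\pm\mathcal Q.$$
A point with $\chi_q\le0$ lies in the sublevel set $\{\Phi\le\ell\}$ and is far from $x$.

For the initialization, Section 2.2.1 gives a known power of two $r$, with $1\le r\le2^{O(b)}$, such that
$$\Big|\sum_{i\in\mathcal V}\big(\varphi_i(z)-\varphi_i(0)\big)\Big|\le\frac\gamma4\max\{r,\|z\|\}^4\quad\text{for all }z. \tag{11}$$

---

**Algorithm 1** Regenerated-model method

1. **Initialization:** set $x=0$ and $\Delta=\gamma r^4$.
2. If $\Delta\le\gamma$, send $x$ to all nodes and stop.
3. Compute $\ell$ with $\Phi(x)+\Delta\le\ell\le\Phi(x)+1.01\Delta$.
4. Send $(x,\Delta)$ to all nodes. Each node erases its old record and runs Steps 1–4 of Section 3.1.
5. For each $q\in\pm\mathcal Q$, compute $z=\mathrm{Search}(\chi_q)$. If the computed value of $\chi_q(z)$ is at most $-\Delta/16$, set $x\leftarrow x+(z-x)/(4Z)$ and go to line 4.
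6. Compute $z=\mathrm{Search}(\Phi)$. Set $x\leftarrow(15z+x)/16$ and $\Delta\leftarrow\Delta/2$, and go to line 2.

---

All updates are made to word accuracy. We call the work done at one value of $\Delta$ a *stage*. The algorithm aborts if a number leaves its word range, if a required nonsingular matrix is unavailable, or if line 5 moves $x$ more than $Z$ times in one stage. These events can occur only after a failure in Lemma 4.

## 4 Convergence Analysis

We use the connectivity condition of [12, 21], together with node labels.

**Assumption 3.** There is an integer $B\ge1$ such that $(\mathcal V,\bigcup_{t=k}^{k+B-1}\mathcal E^t)$ is connected for every $k\ge0$. Each node knows $n$, $B$ and its own label.

Under Assumption 3, a message forwarded by all of its holders reaches every node within $(n-1)B$ rounds. Requests and replies are delivered in this way, one at a time.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $\varepsilon\in(0,1]$ and $b=\lceil\log_2(2ndR/\varepsilon)\rceil$. There is an absolute constant $C$ such that Algorithm 1 has the following properties.*

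*(i) It ends within $(2nd)^CB\log_2(2R/\varepsilon)$ rounds, and each message has $O(db)$ bits.*

*(ii) Each node uses $O(db+\log B)$ bits of memory, including scratch space and random seeds.*

*(iii) Apart from forwarding messages, the nodes make at most $(2ndb)^C$ oracle calls and bit operations.*

*(iv) With probability at least $1-\varepsilon$, all nodes end with a common point $x$ such that the points $x_i=\mathrm{prox}_{\gamma f_i}(x)\in\operatorname{dom}f_i$ satisfy*
$$\Big(\sum_{i\in\mathcal V}\|x_i-x\|^2\Big)^{1/2}\le\varepsilon,\qquad|F(\mathbf x)-F^\star|\le\varepsilon. \tag{12}$$
*If every $f_i$ is also $\mu$-strongly convex, then $\|\mathbf x-\mathbf x^\star\|^2\le4\varepsilon/\mu$ on the same event.*

**Proof:** See Appendix D. $\square$

By Theorem 1, the accuracy attainable with a budget of $k$ rounds decays geometrically in $k$. As for any method in finite precision, the word length grows with the number of digits requested.

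The memory bound is optimal up to a constant factor when $R/\varepsilon\ge4ndB$. To see this, let $f_1$ be the indicator function of a point of $\mathbb B(R)$, and let the other functions be zero. Every node must then hold that point to accuracy $\varepsilon$, which takes $\Omega(d\log(R/\varepsilon))$ bits by the packing argument in [20].

## 5 Examples

We report no numerical experiments. The following examples indicate when Assumption 2 holds.

**Constrained logistic regression.** In the test problem of [12], $f_i$ is a regularized logistic loss plus the indicator function of a ball. The proximal problem is the local problem that FDGM already solves, with a larger ridge coefficient. Theorem 1 replaces the $O(1/\sqrt k)$ primal guarantee by a geometric one, and the window of length $2d$ per edge by a constant number of vectors per node.

**Best approximation.** Let $f_i(x)=\frac\mu2\|x-a_i\|^2$ on a closed convex set $X_i$, and $f_i=+\infty$ elsewhere. After completing the square, evaluating $f_i^{[\lambda]}$ and evaluating the dual function $f_i^*$ both amount to computing one distance to $X_i$. For this class, Assumption 2 asks for nothing beyond the oracle of FDGM.

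**Convex feasibility.** If $f_i$ is the indicator function of $X_i$, then $f_i^{[\lambda]}=\operatorname{dist}(\cdot,X_i)^2/(2\lambda)$. Assumption 1 holds with $w_i^\star=0$ at any common point in $\mathbb B(R)$. Simulating two nodes on one machine gives the following result.

**Corollary 1.** *Let $X_1,X_2\subseteq\mathbb R^d$ be closed convex sets with a common point in $\mathbb B(R)$, where $R\ge1$ is known. Suppose that the distances to them can be queried as in Assumption 2. For $\varepsilon\in(0,1]$, a randomized algorithm finds a point within $\varepsilon$ of both sets with probability at least $1-\varepsilon$. It uses $\mathrm{poly}(d,\log(2R/\varepsilon))$ queries and bit operations, and $O(d\log(2dR/\varepsilon))$ bits of memory.*

No regularity of the intersection is required. Alternating projections use memory of the same order, but their worst-case iteration count in this setting is polynomial in $R/\varepsilon$.

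## 6 Conclusion

With a proximal oracle of adjustable parameter and a bounded primal-dual solution, constrained convex problems over $B$-connected networks of labeled nodes can be solved at a linear rate in communication rounds. The method is randomized, uses polynomial local work, and keeps a constant number of vectors per node. It works because curvature information can be regenerated from a seed and need not be stored. It would be useful to reduce the polynomial factors and to remove the leader and the randomization. Our construction queries proximal parameters at all scales, so it does not cover an oracle with one fixed parameter.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Scale $A$ to have integer entries with $O(b)$ bits. Since $\log_2d\le b$, we have $|\det A|\le2^{O(db)}$. Take the primes larger than $d$ in increasing order, and group them so that each group has a product between $2^b$ and $2^{O(b)}$. The residues of $\det A$ modulo $O(d)$ of these products determine it.

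Modulo one product, compute $\operatorname{tr}(A^k)$ for $k\le d$ by applying $A$ repeatedly to each coordinate vector. This needs $O(d)$ words and $\mathrm{poly}(d)$ requests. Newton's identities then give the residue of $\det A$, because $1,\dots,d$ are invertible. Combine the residues one at a time by the Chinese remainder theorem, using $O(db)$ bits. Finally, Cramer's rule gives the entries of $A^{-1}u$ one at a time. $\square$

**Lemma 2.** Write $M=\mathcal M(K,c)$. For $v\in M$ and $\tau\in[-1,1]$,
$$c'+\Big(1-\frac1Z\Big)v+\frac{\tau z}{4Z}=\Big(1-\frac1Z\Big)(c+v)+\frac1{2Z}\Big(c+\frac{1+\tau}2z\Big)+\frac1{2Z}(c+2Ze)\in K.$$
Hence $\mathcal M(K,c')\supseteq(1-1/Z)(M+[-z',z'])$, where $z'=z/(4Z)$.

Every chord of $M$ parallel to $z'$ has length at most $2\|z'\|/\|z'\|_M$. Adding $[-z',z']$ lengthens it by $2\|z'\|$. This multiplies the volume by at least $1+\|z'\|_M\ge5$. The claim follows because $(1-1/Z)^d\ge1/2$. $\square$

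## Appendix B: Proof of Lemma 3

**Part 1: the potential.** The function $U$ is convex, being a partial minimum of a perspective function. Since $h\ge-1$ and $h(0)=0$, we have $U\ge1$ and $U(0)=2$. The minimizing $t$ in (5) is at most $U(y)$.

For $v\in M$ we have $h(v)+h(-v)\le1$, so $h(v)\le2$. For $\tau\ge0$, convexity gives
$$(t+\tau)\Big(h\Big(\frac{y+\tau v}{t+\tau}\Big)+2\Big)\le t\big(h(y/t)+2\big)+\tau\big(h(v)+2\big). \tag{13}$$
Thus $U$ is $4$-Lipschitz in $\|\cdot\|_M$. Translating the minimizer in the definition of the envelope shows that
$$|U_j(y+v)-U_j(y)|\le4\|v\|_M\quad\text{for all }y,v. \tag{14}$$
Also, $U$ is $4\rho$-Lipschitz in the Euclidean norm, so
$$U\le U_L+8\rho^2s_L^2\le U_L+1. \tag{15}$$

**Part 2: evaluation.** Exchanging the two minimizations gives
$$U_j(y)=\min_{t\ge1}G(t),\qquad G(t)=t\big(h^{[s_j^2/t]}(y/t)+2\big).$$
We have $G(t)\ge t$. By (13) with $v=0$, we also have $G(t+\tau)\le G(t)+2\tau$. So if $U_j(y)\le2P$, the minimum of $G$ over a grid of mesh $\delta/4$ in $[1,3P]$ is within $\delta/2$ of $U_j(y)$.

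To evaluate $h^{[\lambda]}(v)$, complete the square:
$$\Delta\Big(h(z)+\frac{\|z-v\|^2}{2\lambda}\Big)=f_i^{[\gamma]}(x+z)+\frac{\|x+z-c\|^2}{2\lambda'}+c_0,\qquad\frac1{\lambda'}=\gamma+\frac\Delta\lambda.$$
Here $c$ and $c_0$ are explicit in terms of $x,w,v,\lambda,\Delta$ and $\varphi_i(x)$. Minimizing over $z$ gives
$$\Delta\,h^{[\lambda]}(v)=f_i^{[\gamma+\lambda']}(c)+c_0.$$
All magnitudes, and the reciprocals of all proximal parameters, are at most $2^{O(b)}$. Thus $O(P/\delta)$ oracle calls give $\tilde U_j(y)$ to within $\delta$, using a constant number of vectors.

**Part 3: boundedness.** We show by induction that
$$U_j(y_j)\le2+d/2+2d\Theta^2j. \tag{16}$$
The right side is at most $P-1$ for $j\le L$. For $j=0$, use $U_0(y_0)\le U(0)+\|y_0\|^2/(2\rho^2)$.

Assume (16) for some $j<L$, and let $p$ be the minimizer that defines $U_j(y_j)$. Using $p$ as a candidate gives $U_j(y_j+s_je_k)\le2U_j(y_j)+1\le2P$. So Part 2 applies to all points in (6). By convexity and smoothness of $U_j$,
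$$0\le U_j(y_j+s_je_k)-U_j(y_j)-\frac{\langle y_j-p,e_k\rangle}{s_j}\le\frac12.$$
Evaluation and rounding add an error of at most $1+2\delta$. Hence every coordinate of $y_{j+1}-p$ is at most $2s_j$ in absolute value, and
$$U_{j+1}(y_{j+1})\le U(p)+\frac{4ds_j^2}{2s_{j+1}^2}\le U_j(y_j)+2d\Theta^2.$$
This proves (16). By (15), $U(Y)\le P$.

All iterates lie in $\eta\mathbb Z^d$ and have size $2^{O(b)}$, so (6) is carried out exactly in words. The point $y_0$ uses $O(db)$ random bits. The dithers use $L\log_2(1/\delta)=O(b)$ bits, since $L=O(b/\log\Theta)$ and $\log(1/\delta)=O(\log\Theta)$.

**Part 4: spreading.** Choose $v^\ast\in M$ with $\langle u,v^\ast\rangle=1$, and round $\delta v^\ast$ to a nearest point $v\in\eta\mathbb Z^d$. The rounding error has $M$-norm at most $\delta/2$. Therefore
$$\|v\|_M\le2\delta,\qquad\langle u,v\rangle\ge\delta/2.$$

Suppose that $y_0+v\in[0,\rho)^d$. Compare the runs started at $y_0$ and at $y_0+v$, with the same dithers. Condition on $y_0,\xi_0,\dots,\xi_{j-1}$, and suppose that the two $j$-th iterates differ by $v$. By (14), each of the $d+1$ pairs of corresponding values in (6) differs by at most $8\delta+2\delta$. The dither $\xi_j$ separates the floors of such a pair with probability at most $11\delta$. If it separates no pair, the next iterates again differ by $v$. So the two outputs differ by exactly $v$, except with probability at most $22\delta dL$.

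Let $\mathcal A$ be the event in (7). Let $\mathcal A'$ be the event that $y_0+v\in[0,\rho)^d$ and that the output $Y'$ of the second run satisfies $|\langle u,Y'\rangle|<\delta/4$. Translation by $\pm v$ moves at most a fraction $\|v\|_1/\rho\le2\delta\sqrt d$ of the starting grid out of the cube. Hence
$$\Pr(\mathcal A')\ge\Pr(\mathcal A)-2\delta\sqrt d.$$
On $\mathcal A\cap\mathcal A'$ the outputs cannot differ by $v$, so $\Pr(\mathcal A\cap\mathcal A')\le22\delta dL$. It follows that
$$2\Pr(\mathcal A)\le1+24\delta dL\le5/4,$$
which is (7). $\square$

## Appendix C: Proof of Lemma 4

We use two published results.

- **Expander walks** [10, Theorems 3.6 and 8.2]. For every integer $m\ge2$ there is an explicit regular graph on $\mathbb Z_m^2$, of degree independent of $m$, whose nontrivial normalized eigenvalues are at most $1/8$ in absolute value. A fixed power of the Margulis–Gabber–Galil graph will do, and its neighbors are computed by a constant number of additions modulo $m$. A walk of $t$ steps from a uniform vertex stays inside a given set of density $p$ with probability at most $(p+1/8)^t$.
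- **Rounding** [9, Sections 4.3–4.6]. Let $K$ be a symmetric convex body with $\mathbb B(1/\kappa_1)\subseteq K\subseteq\mathbb B(\kappa_1)$, given by a weak membership oracle. A rational matrix $A$ with $\|Av\|\le\|v\|_K\le(2d)^2\|Av\|$ for all $v$ can be computed deterministically in oracle time $\mathrm{poly}(d,\log\kappa_1)$.

**Part 1: the safe-guard acts at most $Z_0$ times.** The conjugate $\psi^*$ is $\rho^{-2}$-strongly convex and $\rho^2$-smooth, with minimum value $0$ at $\nabla\psi(0)$. Hence $W$ lies in a ball of radius $2\rho$. Also, $W$ contains $w+\mathbb B(1/(4\rho))$ whenever $\psi^*(w)\le1/2$. Initially $\psi^*(w)\le1/32$.

Consider an update (8) made when $\psi^*(w)\le1/2$. The failed test gives $h(v)\ge1$. Put $g=\nabla h(v)$ and $\sigma=\langle g,v\rangle$. Then $\sigma\ge h(v)\ge1$, and
$$\psi^*(w+g)=\langle w+g,v\rangle-\psi(v)=\sigma-h(v)\le\sigma.$$
Since $\psi^*$ is convex and nonnegative,
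$$\psi^*(w+\theta g)\le\psi^*(w)+\theta\sigma\quad\text{for }\theta\in[0,1]. \tag{17}$$
In particular, $w+z\in W$ for $z=g/(4\sigma)$.

Let $t$ attain the minimum in (5) at $Y_a$. For every $w'\in W$,
$$\langle w'-w,Y_a\rangle\le t\big(h(Y_a/t)+1\big)\le P.$$
So $|\langle\cdot,Y_a\rangle|\le P$ on $\mathcal M(W,w)$. On the other hand, $\langle z,-Y_a\rangle=\Lambda/4$. Therefore
$$\|z\|_{\mathcal M(W,w)}\ge\frac{\Lambda}{4P}=16Z_0.$$
Update (8) adds $z/(4Z_0)$ to $w$. By Lemma 2, it at least doubles $\operatorname{vol}\mathcal M(W,w)$.

By (17), each update raises $\psi^*(w)$ by at most $1/(8Z_0)$, rounding included. So $\psi^*(w)\le1/2$ persists through the first $Z_0$ updates. The initial volume is at least $(8\rho^2)^{-d}\operatorname{vol}W=2^{-Z_0}\operatorname{vol}W$, and the volume never exceeds $\operatorname{vol}W$. Hence there are at most $Z_0$ updates.

**Part 2: the accepted outputs span $M$.** For an accepted seed, $h(-Y_a/\Lambda)\le2$ for all $a$. With $t\le P$ as above, convexity gives
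$$h(Y_a/\Lambda)\le(t/\Lambda)\,h(Y_a/t)\le1.$$
Adding these bounds and using convexity again, we obtain
$$\|Y_a\|_M\le3\Lambda. \tag{18}$$

Take a net of mesh $\delta/(24\Lambda)$ on the unit sphere of the norm dual to $\|\cdot\|_M$, with at most $(72\Lambda/\delta)^d$ points. Identify the random inputs of Step 2 with $\mathbb Z_m^2$, adding one unused bit if necessary. Each seed is independent of the current $w$. By (7) and the expander bound, the probability that some net point $u$ has $|\langle u,Y_a\rangle|<\delta/4$ for all $a$ is at most
$$(72\Lambda/\delta)^d(3/4)^{J-1}.$$
A choice $J=O(db)$ makes this at most $2^{-cb}/(Z_0+1)$. Thus, with probability at least $1-2^{-cb}$, the event occurs for none of the seeds drawn.

In that case, (18) gives $\max_a|\langle u,Y_a\rangle|\ge\delta/8$ on the whole dual unit sphere, for the accepted seed. Equivalently,
$$(\delta/8)M\subseteq\operatorname{conv}\{\pm Y_1,\dots,\pm Y_J\}. \tag{19}$$

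**Part 3: the model.** By (19), the outputs span $\mathbb R^d$. A first basis can be chosen greedily by testing Gram determinants with Lemma 1. Every nonzero determinant of $d$ outputs has absolute value between $\eta^d$ and $2^{O(db)}$. So Step 4 makes $O(db)$ replacements.

When the replacements stop, Cramer's rule gives $\|T^{-1}Y_a\|_\infty\le2$ for all $a$. Together with (18) and (19), this yields
$$\mathbb B(1/\kappa_1)\subseteq T^{-1}M\subseteq\mathbb B(\kappa_1),\qquad\kappa_1=\sqrt d\,\max\{3\Lambda,16/\delta\}=\mathrm{poly}(d,b).$$

If $b<(2d)^{C_0}$, then $\kappa_1=(2d)^{O(1)}$, and the rows of $T^{-1}$ satisfy (4).

Otherwise, the rounding algorithm runs in oracle time $\mathrm{poly}(d,\log b)$, which is at most $b$ when $C_0$ is large enough. Its workspace, queries and output then occupy at most $b$ bits. A weak membership query $v$ is answered by evaluating $\psi(Tv)+\psi(-Tv)$ to word accuracy. By (9), the rows of $AT^{-1}$ satisfy (4).

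Since $\|v\|\le\rho\|v\|_M$, computing the rows to word accuracy changes the constant in (4) by at most a factor of two.

The record consists of $x$, $\Delta$, $w$, the seed, the $d$ indices, and $A$ when it is not the identity. It has $O(db)$ bits. The subroutines are nested to constant depth, and each uses $O(db)$ bits and polynomial time. By Assumption 2, every recomputation returns the same vector. $\square$

## Appendix D: Proof of Theorem 1

There are $O(b)$ stages, and each runs line 4 at most $Z+1$ times. So at most $2^{O(b)}$ models are built. Choose $c$ in Lemma 4 so that all of them satisfy (4) with probability at least $1-2^{-b}\ge1-\varepsilon$. Parts 1–4 work on this event.

Within a stage, write $K=\{z:\Phi(z)\le\ell\}$ and $\mathcal M_x=\mathcal M(K,x)$. Let $\hat x$ be the minimizer of $\Phi$.

**Part 1: the matrix $Q$ describes $\mathcal M_x$.** Suppose that
$$\Delta/2\le\ell-\Phi(x)\le3\Delta. \tag{20}$$
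We claim that
$$\kappa^{-1}\|v\|_{\mathcal M_x}\le\|v\|_Q\le\kappa\|v\|_{\mathcal M_x}\quad\text{for all }v. \tag{21}$$

Let $v\in\mathcal M_x$. The $n+1$ second differences in (3) are nonnegative and sum to at most $6\Delta$. Hence $\|v\|_{M_i}\le6$ for each $i$. Convexity also gives $|\langle\nabla\Phi(x),v\rangle|\le3\Delta$. So $\|v\|_Q\le6\kappa_0\sqrt{n+1}+4\le\kappa$.

Conversely, let $\|v\|_Q\le1/\kappa$. Then $\|v\|_{M_i}\le1/(10(n+1))$, so the second differences sum to at most $\Delta/10$. Also, $|\langle\nabla\Phi(x),v\rangle|\le\Delta/5$. By convexity,
$$\Phi(x\pm v)-\Phi(x)\le\Delta/10+\Delta/5\le\Delta/2.$$
Thus $v\in\mathcal M_x$, and (21) holds.

**Part 2: the search routine.** Let $\chi$ be $\Phi$ or one of the functions $\chi_q$. We claim that, for every $c$ with $\|c-x\|_Q\le D$,
$$\chi(\mathrm{Search}(\chi))\le\bar\chi+\frac\Delta{100},\qquad\text{where }\bar\chi=\max_{\|e\|_Q\le\beta}\chi(c+e). \tag{22}$$

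Put $\iota=\Delta/300$, and compute values to within $\iota$. For $\chi_q$, take $g$ from the piece with the larger computed value. All points involved have size $2^{O(b)}$. Word accuracy therefore ensures that, at each iterate $z$,
$$\chi(c+e)\ge\chi(z)+\langle g,c+e-z\rangle-\iota\quad\text{whenever }\|e\|_Q\le\beta.$$
If $\chi(z)>\bar\chi+\iota$, it follows that $g\ne0$ and $\langle g,z-c\rangle\ge\beta\|g\|_{Q^{-1}}$. Step (10) then decreases $\|z-c\|_Q^2$ by at least $\beta^2$, and by at least $\beta^2/2$ after rounding. This cannot happen at every step, since initially $\|z-c\|_Q^2\le D^2$. So some iterate has value at most $\bar\chi+\iota$, and the returned one has value at most $\bar\chi+3\iota$. This proves (22).

**Part 3: one stage.** We show by induction that each stage begins with
$$\Phi(x)-\Phi^\star\le\Delta,\qquad\operatorname{vol}K\le2^Z\operatorname{vol}\mathcal M_x,\qquad K\subseteq\mathbb B(2r). \tag{23}$$
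In the first stage, (11) gives $\Phi(0)-\Phi^\star\le\Delta/4$ and $\mathbb B(r/2)\subseteq K\subseteq\mathbb B(2r)$. So (23) holds, because $Z\ge2d$. Now assume (23). Then
$$\Phi^\star+\Delta\le\ell\le\Phi^\star+3\Delta.$$

*Moves in line 5.* Suppose that (20) holds and that line 5 accepts $z$. Then $\chi_q(z)\le0$, so $z\in K$. By (21),
$$\|z-x\|_{\mathcal M_x}\ge\frac{\langle q,z-x\rangle}{\kappa}\ge16Z.$$
By (20), $K$ contains a ball of radius $2^{-O(b)}$ about $x$. Hence Lemma 2 applies, and the move at least doubles $\operatorname{vol}\mathcal M_x$.

Up to rounding, the move multiplies $\ell-\Phi(x)$ by at least $1-1/(4Z)$. This quantity starts at $\Delta$ or more, so (20) persists through $Z$ moves. By (23) and $\operatorname{vol}\mathcal M_x\le\operatorname{vol}K$, there can be no further move. Thus line 6 is reached.

*Containment at line 6.* We claim that $K\subseteq\{z:\|z-x\|_Q\le D\}$ at that time. Otherwise, some $z^\ast\in K$ has $\|z^\ast-x\|_Q=D$. Some $q\in\pm\mathcal Q$ then has $\langle q,z^\ast-x\rangle\ge D/\sqrt N\ge4\Gamma$. Let $c=(x+z^\ast)/2$ and $\|e\|_Q\le\beta$. We have
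$$c+e=\tfrac12z^\ast+\tfrac14(x+4e)+\tfrac14x,$$
and $x+4e\in K$ by (21). Using (20), we get
$$\Phi(c+e)\le\ell-\Delta/8,\qquad\langle q,c+e-x\rangle\ge2\Gamma-\beta\ge\Gamma+1.$$
Hence $\chi_q(c+e)\le-\Delta/8$. By (22), line 5 would have accepted a point, which is a contradiction. This proves the claim, and (21) gives
$$K\subseteq x+\kappa D\,\mathcal M_x. \tag{24}$$

*Descent in line 6.* Take $c=(31\hat x+x)/32\in K$. If $\|e\|_Q\le\beta$, then $x+32e\in K$, and so $\Phi(c+e)\le\Phi^\star+3\Delta/32$. By (22), the point $z$ in line 6 satisfies $\Phi(z)\le\Phi^\star+\Delta/8$.

Let $x^+$ be the new iterate. For $v\in\mathcal M_x$, the point $x^+\pm v/16$ equals $\frac{15}{16}z+\frac1{16}(x\pm v)$ up to rounding. Therefore
$$\Phi(x^+\pm v/16)\le\Phi^\star+\Delta/3. \tag{25}$$
Taking $v=0$ gives the first condition in (23) for the scale $\Delta/2$.

The next level $\ell^+$ satisfies $\Phi^\star+\Delta/2\le\ell^+\le\Phi^\star+\Delta\le\ell$. So the next sublevel set $K^+$ lies in $K$. By (25), $\mathcal M(K^+,x^+)\supseteq\mathcal M_x/16$. With (24), this gives
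$$\operatorname{vol}K^+\le(16\kappa D)^d\operatorname{vol}\mathcal M(K^+,x^+)\le2^Z\operatorname{vol}\mathcal M(K^+,x^+).$$
The induction is complete. In particular, the algorithm stops with $\Phi(x)\le\Phi^\star+\gamma$.

**Part 4: accuracy for problem (1).** Let $E=(\sum_i\|x_i-x\|^2)^{1/2}$. By (2) and $f_i^{[\gamma]}\le f_i$,
$$F(\mathbf x)+\frac{E^2}{2\gamma}\le\Phi(x)\le\Phi(x^\star)+\gamma\le F^\star+3\gamma nR^4. \tag{26}$$
Put $\mu=0$ if the functions are merely convex. The subgradient inequalities at $x^\star$ and $\sum_iw_i^\star=0$ give
$$F(\mathbf x)-F^\star-\frac\mu2\|\mathbf x-\mathbf x^\star\|^2\ge\sum_i\langle w_i^\star,x_i-x\rangle\ge-\sqrt n\,RE. \tag{27}$$
Combining (26) and (27) yields $E^2/(2\gamma)\le\sqrt nRE+3\gamma nR^4$, so $E\le4\gamma\sqrt nR^2$. By the choice of $\gamma$, each of $E$, $\sqrt nRE$ and $3\gamma nR^4$ is at most $\varepsilon$. Now (26) and (27) give (12), and also $\frac\mu2\|\mathbf x-\mathbf x^\star\|^2\le2\varepsilon$. This proves (iv).

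**Part 5: resources.** The following bounds hold on every run, by the abort rule.

A stage contains $\mathrm{poly}(n,d)$ steps of the form (10). Each step needs the values and gradients of the $\varphi_i$, and one linear solve with $Q$. By Lemma 1, the solve requests $\mathrm{poly}(d)$ entries of $Q$. The leader accumulates each entry from the $N$ vectors of $\mathcal Q$. So a stage needs $\mathrm{poly}(n,d)$ messages of $O(db)$ bits, and each message takes $(n-1)B$ rounds. There are $O(b)$ stages, which proves (i).

By Lemmas 1 and 4, each model and each reply costs $\mathrm{poly}(d,b)$ local work. This proves (iii).

Each node holds one record, one message, the workspace of Lemma 4, and a round counter modulo $(n-1)B$. The leader also holds a constant number of vectors and counters, and the workspace of Lemma 1. This proves (ii). $\square$
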